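# Trimmed Principal Component Subspaces Recover the Axes of Scale Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trimmed principal component subspace of a distribution is the affine subspace of dimension $d$ that fits it best after a proportion $\alpha$ of the mass has been discarded. It always exists, but little is known about its position outside elliptical models. We determine it for scale mixtures. These are obtained from a spherical vector with strictly decreasing radial density by multiplying its coordinates, along some orthogonal axes, by positive random scales. The scales are independent of the spherical vector and otherwise arbitrary. Independent Student, Cauchy, Laplace and symmetric stable components are included. We prove that the trimmed variation around any subspace is at least a determinantal average of the trimmed variations around the subspaces spanned by axes. If no two scales are almost surely equal, then for every $d$ and every $0<\alpha<1$ all optimal subspaces are spanned by axes. This holds even when every equivariant scatter matrix is a multiple of the identity.

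Under the same condition, all local minimizers are spanned by axes when $d=1$ or the codimension is at most two. When no two scales are proportional, robust whitening followed by trimmed principal components separates linearly mixed sources consistently. When the optimal subspace is unique, we find the exact breakdown point of its orientation. No moment conditions are needed.

*Keywords:* Affine subspaces, Breakdown point, Determinantal measures, Independent components, Majorization, Principal components, Trimming

*MSC:* 62H25, 62F35, 60E15

## 1. Introduction

Principal Component Analysis (PCA) summarizes a multivariate distribution by the affine subspace closest to it in mean square. For this criterion the answer is known at every distribution with second moments: the subspace is spanned by leading eigenvectors of the covariance matrix. Robust versions of PCA give up the mean square, and with it this description. One then has to ask what they estimate.

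We study this question for impartial trimming (Rousseeuw, 1984; Gordaliza, 1991). Let $X$ be a random vector in $\mathbb R^p$, let $1\le d<p$ and $0<\alpha<1$, and write $\rho(x,h)$ for the distance from $x$ to a $d$-dimensional affine subspace $h$. A trimmed principal component subspace minimizes the trimmed variation

$$V_\alpha(h)=\frac1{1-\alpha}\min\big\{E[\tau\,\rho^2(X,h)]:\ 0\le\tau\le1,\ E\tau=1-\alpha\big\}.\tag{1}$$

Maronna (2005) gave an algorithm for the sample problem. Croux, García-Escudero, Gordaliza, Ruwet and San Martín (2017) proved existence at every distribution, and consistency at absolutely continuous distributions with a unique minimizer. They argued that an advantage of (1) is its geometric meaning at non-elliptical distributions, where it is unclear whether the eigenvectors of a robust covariance matrix are optimal in any sense. However, they identified the minimizer only at elliptical distributions. The related optimality results of Boente, Salibián-Barrera and Tyler (2014) and Sayde et al. (2026) also concern elliptical models. In such models the law of the residual depends on a single matrix, and eigenvalue interlacing is enough.

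In this paper each axis has its own random scale, so the shape of the scatter changes from one observation to the next. Let $h_J$ be the subspace through the center spanned by the axes with indices in $J$. Our main result is that, for the scale mixtures defined in Section 2,

$$V_\alpha(h)\ \ge\sum_{\#J=d}\pi_J(h)\,V_\alpha(h_J),\tag{2}$$

where $\pi_J(h)$ is the product of the squared cosines of the principal angles between $h$ and $h_J$. These weights add up to one and do not depend on the law of the scales. Hence the minimum in (1) is attained among finitely many candidates. If no two scales are almost surely equal, there are no other minimizers.

As an example, rotate a vector of independent Student variables with a common distribution. Every equivariant scatter matrix, classical or robust, is proportional to the identity and says nothing about the rotation. Yet for any positive amount of trimming the minimizers of (1) are exactly the $\binom pd$ subspaces spanned by the independent components. In this model trimmed PCA performs Independent Component Analysis (ICA).

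For hyperplanes the residual is one linear combination, and (2) reduces to a concavity argument familiar from the study of Gaussian mixtures (Eskenazis, Nayar and Tkocz, 2018). In higher codimension, comparisons with coordinate subspaces go back to Meyer and Pajor (1988); see also Eskenazis (2021). Those results concern volumes, Gaussian measures and similar quantities that can be expressed through determinants. A trimmed mean requires control of the whole residual spectrum. We obtain this control from a majorization inequality for determinantal measures.

In ICA, one-dimensional criteria whose extrema identify the sources have been studied by Delfosse and Loubaton (1995), Palmer and Makeig (2012) and Martín-Clemente and Zarzoso (2017), among others. Heavy-tailed sources are treated by Chen and Bickel (2005) and Anderson et al. (2015), and dependent variances by Kawanabe and Müller (2005). So the possibility of separating such sources is known. To our knowledge, (2) and the resulting description of the best trimmed fit in every dimension are new.

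Section 2 introduces the model and Section 3 establishes (2). Section 4 describes all the minimizers and gives examples where the conclusion fails. Section 5 treats local minima and Section 6 the separation of sources from a sample. Section 7 gives the breakdown point of the orientation, and Section 8 concludes. The proofs are collected in the Appendix.

## 2. Notation and preliminary results

Throughout, $m=p-d$, and $\mathcal A_d$ is the set of $d$-dimensional affine subspaces of $\mathbb R^p$ with its usual topology. For a random variable $Y\ge0$ with distribution function $F$ and quantile function $q$, put

$$T_u(Y)=\int_0^uq(s)\,ds,\qquad0<u<1.$$

The following properties are standard.

**Lemma 1.**

(a) $T_u(Y)=\int_0^\infty(u-F(y))_+\,dy=\max_{r\ge0}\{E\min(Y,r)-(1-u)r\}$.

(b) *$T_u(Y)$ is the minimum of $E[\tau Y]$ over random variables $0\le\tau\le1$ with $E\tau=u$. If $F$ is continuous, the almost surely unique minimizer is the indicator of $\{Y\le q(u)\}$.*

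(c) *If $Y_n\to Y$ in distribution on $[0,\infty]$ and $P(Y<\infty)>u$, then $T_u(Y_n)\to T_u(Y)$.*

Croux et al. (2017) suggested replacing the squared loss by other penalties, and we allow for this. Fix a continuous, strictly increasing, concave function $\phi$ on $[0,\infty)$ with $\phi(0)=0$, and define

$$V_\alpha(h)=\frac1{1-\alpha}\,T_{1-\alpha}\big(\phi(\rho^2(X,h))\big).$$

The choice $\phi(t)=t$ gives (1), and $\phi(t)=\sqrt t$ gives trimmed absolute distances. A minimizer of $V_\alpha$ on $\mathcal A_d$ is called *optimal*.

We call $X$ a *scale mixture* with center $\mu$ and axes $v_1,\dots,v_p$ if

$$X=\mu+\sum_{j=1}^p\sqrt{W_j}\,Z_j\,v_j,\tag{3}$$

where:

- $v_1,\dots,v_p$ is an orthonormal basis;
- $Z$ has a density $g(\|z\|)$ with $g$ strictly decreasing on $(0,\infty)$;
- $W=(W_1,\dots,W_p)$ is independent of $Z$ and has an arbitrary law on $(0,\infty)^p$.

We say that the scales are *distinct* if $P(W_i\ne W_j)>0$ for all $i\ne j$.

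Constant $W$ gives the elliptical distributions with strictly decreasing radial function. Normal $Z$ and independent $W_j$ give independent components that are scale mixtures of normals. These include the Student, Cauchy, Laplace, logistic and symmetric stable laws (see Andrews and Mallows, 1974), and different components may have different laws. Dependent $W_j$ allow for common volatility, or for a mixture of concentric normal populations with common principal axes.

From now on we use coordinates in which $\mu=0$ and the axes are the canonical basis. For a linear subspace $L\in\mathcal A_d$, let $N$ be a $p\times m$ matrix whose columns form an orthonormal basis of $L^\perp$. For $w\in(0,\infty)^p$, put $D_w=\operatorname{diag}(w)$, and let $\lambda(L,w)\in\mathbb R^m$ be the vector of eigenvalues of $N'D_wN$ in decreasing order.

**Lemma 2.** *Let $X$ be a scale mixture and let $L\in\mathcal A_d$ be linear.*

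(a) *$\rho^2(X,L)$ has the same law as $\sum_{l=1}^m\lambda_l(L,W)Z_l^2$.*

(b) *For $0\ne b\in L^\perp$, the function $t\mapsto V_\alpha(L+tb)$ is strictly increasing on $[0,\infty)$.*

Thus every local minimizer passes through the center, and it remains to compare the random vectors $\lambda(L,W)$.

## 3. A determinantal inequality

Let $h\in\mathcal A_d$ be parallel to the linear subspace $L$, and let the columns of $U$ be an orthonormal basis of $L$. For $J\subset\{1,\dots,p\}$ with $\#J=d$, define

$$\pi_J(h)=\det(U_J)^2=\det(N_{J^c})^2,$$

where a subscript selects rows. The two expressions agree because complementary minors of an orthogonal matrix have the same absolute value. The singular values of $U_J$ are the cosines of the principal angles between $h$ and $h_J$, so these are the weights in (2). They add up to one by the Cauchy–Binet formula.

For $x,y\in\mathbb R^m$, write $x\prec y$ if for each $k$ the sum of the $k$ largest entries of $x$ is at most that of $y$, with equality for $k=m$.

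**Lemma 3.** *For every linear $L\in\mathcal A_d$ and every $w\in(0,\infty)^p$,*

$$\lambda(L,w)\prec\sum_{\#J=d}\pi_J(L)\,\lambda(h_J,w).$$

Here $\lambda(h_J,w)$ is simply the decreasing arrangement of $(w_j)_{j\notin J}$. The important feature is that the same weights work for all $w$. The next lemma turns any relation of this kind into a comparison of trimmed variations. We state it for a general random subspace, since Section 5 uses it again.

**Lemma 4.** *Let $X$ be a scale mixture and let $L\in\mathcal A_d$ be linear. Let $\Lambda$ be a random $d$-dimensional linear subspace, independent of $(W,Z)$, such that*

$$\lambda(L,w)\prec\bar\lambda(w):=E\lambda(\Lambda,w)\quad\text{for all }w\in(0,\infty)^p.\tag{4}$$

(a) *Then $V_\alpha(L)\ge EV_\alpha(\Lambda)$.*

(b) *If also $V_\alpha(\Lambda)\ge V_\alpha(L)$ almost surely, then $\lambda(\Lambda,W)=\bar\lambda(W)$ almost surely.*

**Theorem 1 (Determinantal inequality).** *Let $X$ be a scale mixture, $1\le d<p$ and $0<\alpha<1$. For every $h\in\mathcal A_d$,*

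$$V_\alpha(h)\ge\sum_{\#J=d}\pi_J(h)\,V_\alpha(h_J).$$

*In particular, $\min_{h\in\mathcal A_d}V_\alpha(h)=\min_JV_\alpha(h_J)$.*

For classical PCA, that is, for $\alpha=0$, squared loss and finite second moments, this is an equality at every $h$ through the center. That is why classical PCA cannot distinguish between subspaces when the variances coincide.

Theorem 1 also bounds the growth of the criterion. Let $\theta(h,h')$ be the largest principal angle between the directions of $h$ and $h'$. Suppose that $J^*$ minimizes $V_\alpha(h_J)$ and that the second smallest of these values exceeds the smallest by $\Delta$. Since $\pi_{J^*}(h)\le\cos^2\theta(h,h_{J^*})$, we have

$$V_\alpha(h)-V_\alpha(h_{J^*})\ge\Delta\sin^2\theta(h,h_{J^*})\quad\text{for all }h\in\mathcal A_d.$$

The same method applies to the M-scales considered by Maronna (2005), for instance to the bisquare function $\chi(t)=1-(1-t)_+^3$.

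**Corollary 1.** *Let $X$ be a scale mixture and let $\chi$ be bounded, nondecreasing and concave on $[0,\infty)$. Then, for every $h\in\mathcal A_d$,*

$$E\chi(\rho^2(X,h))\ge\sum_J\pi_J(h)\,E\chi(\rho^2(X,h_J)).$$

*Consequently, for any $\delta$, the M-scale $\inf\{s>0:E\chi(\rho^2(X,h)/s)\le\delta\}$ is minimized by some $h_J$.*

## 4. Identification and uniqueness

Group the axes into classes, putting $v_i$ and $v_j$ in the same class when $W_i=W_j$ almost surely. Let $\mathcal G$ be the group of orthogonal maps that preserve the span of each class. These maps leave the law of $X$ unchanged, so no method can distinguish a subspace from its image under $\mathcal G$. They are the only source of further minimizers.

**Theorem 2 (Identification).** *Let $X$ be a scale mixture, $1\le d<p$ and $0<\alpha<1$. The optimal subspaces are exactly the images under $\mathcal G$ of those $h_J$ that minimize $V_\alpha(h_J)$. If the scales are distinct, every optimal subspace is one of the $h_J$.*

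Two independent variables that are almost surely equal are constant. This gives the following case.

**Corollary 2.** *Let $Z$ in (3) be standard normal and let the $W_j$ be independent. If no two components are normal with the same variance, then every optimal subspace passes through the center and is spanned by $d$ of the axes.*

The optimal set $J$ may depend on $\alpha$. Take the squared loss in the plane, with one normal component and a sufficiently small multiple of a Cauchy component. The normal axis is selected for $\alpha=1/2$, and the Cauchy axis for $\alpha$ close to zero. There is no such dependence when the components differ only by fixed scale factors.

**Theorem 3 (Uniqueness).** *Let $X$ be a scale mixture with $W_j=\sigma_j^2R_j$, where $(R_1,\dots,R_p)$ is exchangeable and $\sigma_1\ge\dots\ge\sigma_p>0$. Let $0<\alpha<1$.*

(a) *If $\sigma_d>\sigma_{d+1}$, the unique optimal subspace is $h_{\{1,\dots,d\}}$.*

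(b) *If all $\sigma_j$ are equal and $P(R_1\ne R_2)>0$, the optimal subspaces are exactly the $\binom pd$ subspaces $h_J$.*

With $R_j=1$, part (a) is the uniqueness theorem of Croux et al. (2017). In general it supplies the uniqueness hypothesis in their results on consistency and qualitative robustness.

It also answers their question about robust covariance matrices within this model. Let $C$ be an affine equivariant scatter functional, meaning that $C(AX+b)=AC(X)A'$ for invertible $A$, and suppose that $C(X)$ is positive definite. The law of $(X_j/\sigma_j)_j$ is invariant under permutations and sign changes, so $C(X)$ is proportional to $\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$. Under (a), its leading $d$ eigenvectors therefore span the optimal subspace for all $\alpha$ and $\phi$ at once. Under (b), $C(X)$ is a multiple of the identity and does not reveal the axes.

Neither the mixture structure nor the concavity of $\phi$ can simply be dropped.

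**Proposition 1.** *Let $p=2$ and $d=1$. In each case below, a diagonal through the origin fits strictly better than every line parallel to an axis.*

(a) *$X$ is uniform on $[-1,1]^2$, the loss is squared, and $0<\alpha<1$.*

(b) *$Z$ is standard normal, $W_1,W_2$ are independent and uniform on $\{1,2\}$, and $\alpha$ is small enough. The criterion is either $V_\alpha$ with $\phi(t)=t^\beta$ for a fixed $\beta>1$, or the radius of the narrowest strip around the line with mass $1-\alpha$.*

So independence, symmetry and unimodality are not sufficient. Among powers of the distance, the square is the largest for which Theorem 1 holds. The theorem also fails for the narrowest-strip variant suggested by Croux et al. (2017).

## 5. Local minima

Trimmed subspaces are computed by descent from several starting points, so local minima matter in practice. For the population criterion they can be studied by applying Lemma 4 to small random perturbations of $L$.

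**Theorem 4 (Local minima).** *Let $X$ be a scale mixture with distinct scales, let $0<\alpha<1$, and let $h$ be a local minimizer of $V_\alpha$ on $\mathcal A_d$.*

(a) *The subspace $h$ passes through the center and contains all but at most $m(m+1)/2$ of the axes.*

(b) *If $d=1$ or $d\ge p-2$, then $h=h_J$ for some $J$.*

A local minimizer in (b) need not be optimal, but it never mixes different axes. The proof for $d=1$ uses a diffusion of the line, the same for all $w$, under which the residual eigenvalues are martingales.

## 6. Consistent separation of sources

In this section and the next, $\phi(t)=t$, so that optimal subspaces exist for every distribution (Croux et al., 2017).

We now allow mixing that is not orthogonal. Let $X=\mu+AY$, where $A$ is an unknown invertible matrix and $Y_j=\sqrt{W_j}Z_j$, with $W$ and $Z$ as in (3). Let $X_1,\dots,X_n$ be independent copies of $X$, and let $C_n$ be a positive definite scatter estimate. Following Oja, Sirkiä and Eriksson (2006), we first whiten the data by $C_n^{-1/2}$. We then extract orthonormal directions $o_1,\dots,o_p$ one at a time. For $k<p$, project the whitened sample on the orthogonal complement of $o_1,\dots,o_{k-1}$, and let $o_k$ be the direction of any $\alpha$-trimmed principal line in that space. Let $o_p$ complete the basis, and put $O_n=(o_1,\dots,o_p)$.

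**Theorem 5 (Consistency).** *Assume that no ratio $W_i/W_j$ with $i\ne j$ is almost surely constant. Assume that $C_n\to C(X)$ almost surely, where $C$ is an affine equivariant scatter functional and $C(X)$ is positive definite. Let $0<\alpha<1$. Then, with probability one, every limit point of the bounded sequence $O_n'C_n^{-1/2}A$ has exactly one nonzero entry in each row and each column.*

Thus all the sources are recovered up to order, sign and scale. For independent scale mixtures of normals, the first assumption says that at most one source is normal, which is the usual identifiability condition of ICA. The second holds without moment conditions for the multivariate Student M-estimator with more than one degree of freedom (Dudley, Sidenko and Wang, 2009).

## 7. Robustness

Croux et al. (2017) found that, for $\alpha\le1/2$, the distance from the trimmed subspace to the origin has asymptotic breakdown point $\alpha$. This does not describe its orientation. As in Han, Kim and Jung (2025), we measure the change in orientation by principal angles.

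Let $P$ be the law of a scale mixture with unique optimal subspace $h_{J^*}$. Let $b(\varepsilon)$ be the supremum of $\theta(h,h_{J^*})$ over all distributions $Q$ and all $h$ that are optimal for $(1-\varepsilon)P+\varepsilon Q$. The *angular breakdown point* is $\inf\{\varepsilon:b(\varepsilon)=\pi/2\}$.

Write $t_J(u)=T_u(\rho^2(X,h_J))$. For $0\le\varepsilon<\varepsilon_0:=\min(\alpha,1-\alpha)$, put

$$u_-=\frac{1-\alpha-\varepsilon}{1-\varepsilon},\qquad u_+=\frac{1-\alpha}{1-\varepsilon},$$

$$t^-(\varepsilon)=t_{J^*}(u_-),\qquad t^+(\varepsilon)=t_{J^*}(u_+),\qquad t^\circ(\varepsilon)=\min_{J\ne J^*}t_J(u_-).$$

Comparing the criterion at two shifted levels is the approach of Martin, Yohai and Zamar (1989) for regression. Theorem 1 reduces this comparison to the subspaces $h_J$.

**Theorem 6 (Angular breakdown point).** *Let $X$ be a scale mixture with unique optimal subspace $h_{J^*}$ at level $\alpha$. The angular breakdown point equals*

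$$\varepsilon^*=\sup\{\varepsilon<\varepsilon_0:\ t^+(\varepsilon)<t^\circ(\varepsilon)\}>0.$$

*Moreover, for $\varepsilon<\varepsilon^*$,*

$$\sin^2b(\varepsilon)\le\frac{t^+(\varepsilon)-t^-(\varepsilon)}{t^\circ(\varepsilon)-t^-(\varepsilon)}<1.$$

The value $\varepsilon^*$ can be much smaller than $\alpha$, even at the normal model.

**Corollary 3.** *Let $X\sim N(0,\operatorname{diag}(\kappa I_d,I_{p-d}))$, with $\kappa>1$, $d$ and $\alpha$ fixed. Then*

$$(p-d)\,\varepsilon^*\to(1-\alpha)(\kappa-1)\quad\text{as }p\to\infty.$$

## 8. Conclusions

For scale mixtures, the search for the best trimmed subspace reduces to a choice among the axes. When the scales are distinct, trimming therefore identifies structure that scatter matrices may miss. The same inequality measures how well the optimum is separated from its competitors, and it gives the exact angular breakdown point. With many noise dimensions and a fixed eigenvalue ratio, that breakdown point is small.

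Some questions remain open. For $2\le d\le p-3$ we have described the global minimizers, but we do not know whether all local minimizers are spanned by axes. Theorem 5 concerns exact sample minimizers and gives no rate of convergence. Finally, the model excludes skewed components, and Proposition 1 shows that some condition on the shape of the components is needed. It would be useful to find the weakest such condition.

## Appendix A. Proofs

We use two facts on majorization (Marshall, Olkin and Arnold, 2011). First, if $f$ is symmetric and concave on $[0,\infty)^m$ and $x\prec y$, then $f(x)\ge f(y)$. Second, the sum $s_k(M)$ of the $k$ largest eigenvalues of a symmetric matrix $M$ is convex and positively homogeneous in $M$ (Ky Fan).

We also use Anderson's (1955) inequality. If a density $f$ is even and has convex superlevel sets, and $K$ is convex and symmetric, then $t\mapsto\int_{K+tb}f$ is nonincreasing on $[0,\infty)$.

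**Proof of Lemma 1:** Both $T_u(Y)$ and the integral in (a) equal the area of $\{(s,y):y\ge0,\ F(y)<s<u\}$. Also,

$$E\min(Y,r)-(1-u)r=\int_0^r(u-F(y))\,dy,$$

which is largest at $r=q(u)$. This proves (a).

For this $r$, choose $\tau_0$ with mean $u$ and $I_{\{Y<r\}}\le\tau_0\le I_{\{Y\le r\}}$. Then $\min(Y,r)=\tau_0Y+(1-\tau_0)r$, so $E[\tau_0Y]=T_u(Y)$. For any other admissible $\tau$,

$$E[\tau Y]-E[\tau_0Y]=E[(\tau-\tau_0)(Y-r)].$$

The integrand is nonnegative and vanishes only where $\tau=\tau_0$ or $Y=r$. This proves (b).

In (c), the quantile functions converge almost everywhere and are eventually uniformly bounded on $(0,u]$. Dominated convergence applies. □

**Proof of Lemma 2:** Any $k<p$ coordinates of $Z$ have the spherical density $g_k(\|y\|)$, where

$$g_k(r)=\int_{\mathbb R^{p-k}}g\big(\sqrt{r^2+\|z\|^2}\big)\,dz.$$

This function is positive and strictly decreasing on $(0,\infty)$. Write $\tilde Z=(Z_1,\dots,Z_m)'$.

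Condition on $W=w$ and put $M=N'D_wN$. The matrix $M^{-1/2}N'D_w^{1/2}$ has orthonormal rows, so $N'X$ is distributed as $M^{1/2}\tilde Z$. Since $\rho(X,L)=\|N'X\|$, diagonalizing $M$ gives (a).

For (b), let $c=N'b\ne0$ and $0\le s<t$. The event $\rho(X,L+tb)\le r$ says that $N'X$ lies in the ball $B(tc,r)$. By Anderson's inequality, the conditional probability of $B(sc,r)$ is at least that of $B(tc,r)$. It is strictly larger when

$$0<r<\frac{(t-s)\|M^{-1/2}c\|}{2\|M^{-1/2}\|},$$

because $\|M^{-1/2}y\|$ is then smaller at every point of the first ball than at every point of the second.

Let $F_t$ be the distribution function of $\phi(\rho^2(X,L+tb))$. Integrating over $W$ gives $F_s\ge F_t$, with strict inequality for all sufficiently small positive arguments. Both functions are below $1-\alpha$ near zero, so Lemma 1(a) gives (b). □

**Proof of Lemma 3:** Let $S$ be a random $m$-subset of $\{1,\dots,p\}$ that equals $J^c$ with probability $\pi_J(L)$. By the Cauchy–Binet formula,

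$$E\prod_{j\in S}x_j=\det\big(N'\operatorname{diag}(x)N\big),\qquad x\in\mathbb R^p.\tag{A.1}$$

For $H\subset\{1,\dots,p\}$, let $P_H$ be the corresponding coordinate projection. Let $\beta_1\ge\dots\ge\beta_m$ be the eigenvalues of $N'P_HN$, which lie in $[0,1]$. By (A.1),

$$E\,z^{\#(S\cap H)}=\prod_{l=1}^m(1-\beta_l+\beta_lz).$$

Hence $\#(S\cap H)$ is distributed as a sum of independent Bernoulli variables $\xi_l$ with means $\beta_l$. This is a well-known property of determinantal measures (Hough et al., 2006). Since $\min(k,\sum_l\xi_l)\ge\xi_1+\dots+\xi_k$, we get

$$s_k(N'P_HN)\le E\min\big(k,\#(S\cap H)\big).$$

Put $H_t=\{j:w_j>t\}$, so that $D_w=\int_0^\infty P_{H_t}\,dt$. This integral is a finite positive combination of projections. By Ky Fan's inequality,

$$s_k(N'D_wN)\le\int_0^\infty s_k(N'P_{H_t}N)\,dt\le E\int_0^\infty\min\big(k,\#(S\cap H_t)\big)\,dt.$$

The last integral is the sum of the $k$ largest $w_j$ with $j\in S$. For $k=m$, both inequalities are equalities. □

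**Proof of Lemma 4:** Let $u=1-\alpha$ and let $\nu$ be the law of $\Lambda$. For a linear subspace $K\in\mathcal A_d$, define

$$Y_K=\sum_{l=1}^m\lambda_l(K,W)Z_l^2,\qquad\bar Y=\int Y_K\,\nu(dK)=\sum_{l=1}^m\bar\lambda_l(W)Z_l^2.$$

These variables have continuous laws, and $uV_\alpha(K)=T_u(\phi(Y_K))$ by Lemma 2(a).

For bounded concave $\chi$, the function $x\mapsto E\chi(\sum_lx_lZ_l^2)$ is symmetric and concave on $[0,\infty)^m$. Conditioning on $W$ and using (4) gives

$$E\chi(Y_L)\ge E\chi(\bar Y).\tag{A.2}$$

Apply this with $\chi=\min(\phi,r)$ for every $r\ge0$. Lemma 1(a) yields $T_u(\phi(Y_L))\ge T_u(\phi(\bar Y))$.

Let $\bar r>0$ be the $u$-quantile of $\bar Y$, and let $\tau$ be the indicator of $\{\bar Y\le\bar r\}$. By Jensen's inequality and Lemma 1(b),

$$uV_\alpha(L)\ge T_u(\phi(\bar Y))=E[\tau\phi(\bar Y)]\ge\int E[\tau\phi(Y_K)]\,\nu(dK)\ge u\int V_\alpha(K)\,\nu(dK).\tag{A.3}$$

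This proves (a).

Under the assumption of (b), all terms in (A.3) are equal and finite. Hence, for $\nu$-almost every $K$,

$$E[\tau\phi(Y_K)]=T_u(\phi(Y_K))=E[\tau\phi(\bar Y)].\tag{A.4}$$

Fix such a $K$, and let $r_K>0$ be the $u$-quantile of $Y_K$. By the uniqueness in Lemma 1(b), the events $\{Y_K\le r_K\}$ and $\{\bar Y\le\bar r\}$ coincide almost surely. Given $W$, they are ellipsoids for the vector $\tilde Z$, which has a positive density. So the two ellipsoids are equal for almost every value of $W$. This means that

$$\lambda(K,W)=c_K\bar\lambda(W)\quad\text{almost surely},\qquad c_K=r_K/\bar r.$$

Thus $Y_K=c_K\bar Y$. Since $\phi$ is strictly increasing, (A.4) forces $c_K=1$. □

**Proof of Theorem 1:** Let $L$ be the linear subspace parallel to $h$. By Lemma 2(b), $V_\alpha(h)\ge V_\alpha(L)$. Let $\Lambda=h_J$ with probability $\pi_J(h)$. Lemma 3 gives (4), and Lemma 4(a) gives the result. □

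**Proof of Corollary 1:** Take $L$ and $\Lambda$ as in the previous proof. The proof of Lemma 2 shows that $\rho(X,h)$ is stochastically at least $\rho(X,L)$. By (A.2) and Jensen's inequality,

$$E\chi(\rho^2(X,h))\ge E\chi(Y_L)\ge E\chi(\bar Y)\ge\sum_J\pi_J(h)\,E\chi(Y_{h_J}).$$

Applying this to $\chi(\cdot/s)$ shows that any $s$ satisfying the constraint for $h$ also satisfies it for some $h_J$. □

**Proof of Theorem 2:** The subspaces listed are optimal, by Theorem 1 and the invariance of the law of $X$ under $\mathcal G$.

Conversely, an optimal subspace is a linear subspace $L$, by Lemma 2(b). Let $\Lambda=h_J$ with probability $\pi_J(L)$. Optimality gives $V_\alpha(\Lambda)\ge V_\alpha(L)$, so Lemma 4(b) applies. It shows that, for almost every value $w$ of $W$, the sum $\sum_{j\in S}w_j$ is constant, where $S$ is the random set in (A.1).

Put $\Pi=NN'$. Take $x_j=e^{tw_j}$ in (A.1) and differentiate the logarithm twice at $t=0$. Using $\Pi_{ii}=\sum_j\Pi_{ij}^2$, we obtain

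$$\operatorname{Var}\Big(\sum_{j\in S}w_j\Big)=\operatorname{tr}(\Pi D_w^2)-\operatorname{tr}(\Pi D_w\Pi D_w)=\frac12\sum_{i,j}\Pi_{ij}^2(w_i-w_j)^2.$$

Hence $\Pi_{ij}=0$ whenever $P(W_i\ne W_j)>0$. So $\Pi$ is block diagonal, with one block for each class of axes. Diagonalizing each block gives an element of $\mathcal G$ that maps $L$ to some $h_J$, and this $h_J$ is optimal too. If the scales are distinct, $\Pi$ is already diagonal. □

**Proof of Theorem 3:** Let $\sigma_{J,1}\ge\dots\ge\sigma_{J,m}$ be the values $\sigma_j$ with $j\notin J$. The variables $R_jZ_j^2$ are exchangeable, so $\rho^2(X,h_J)$ is distributed as $\sum_{l=1}^m\sigma_{J,l}^2R_lZ_l^2$.

In case (a), let $J^*=\{1,\dots,d\}$. For $J\ne J^*$ we have $\sigma_{J,l}\ge\sigma_{J^*,l}$ for all $l$, with strict inequality for $l=1$. Lemma 1(b) then gives $V_\alpha(h_J)>V_\alpha(h_{J^*})$. By Theorem 1, an optimal $h$ has $\pi_{J^*}(h)=1$, so it is parallel to $h_{J^*}$. By Lemma 2(b) it equals $h_{J^*}$.

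In case (b), all the values $V_\alpha(h_J)$ are equal and the scales are distinct. Theorem 2 applies. □

**Proof of Proposition 1:** By Anderson's inequality, it is enough to compare a diagonal with the axes themselves.

In (a), the distance to an axis has quantile function $s$. The distance to a diagonal has quantile function $q(s)=\sqrt2\,s/(1+\sqrt{1-s})$. The ratio $q(s)/s$ is strictly increasing, and $\int_0^1q(s)^2\,ds=\int_0^1s^2\,ds=1/3$. Hence $\int_0^uq(s)^2\,ds<\int_0^us^2\,ds$ for all $0<u<1$.

In (b), the squared distances to an axis and to a diagonal are distributed as $W_1Z_1^2$ and $\bar WZ_1^2$, where $\bar W=(W_1+W_2)/2$. Strict convexity gives $E\bar W^\beta<EW_1^\beta$. Letting $\alpha\downarrow0$ proves the claim for $\phi(t)=t^\beta$. Moreover,

$$\frac{P(\bar WZ_1^2>r)}{P(W_1Z_1^2>r)}\to\frac{P(\bar W=2)}{P(W_1=2)}=\frac12\quad\text{as }r\to\infty.$$

So the $(1-\alpha)$-quantile is strictly smaller for the diagonal when $\alpha$ is small. □

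**Proof of Theorem 4:** By Lemma 2(b), $h$ is a linear subspace $L$. Let $y_1',\dots,y_p'$ be the rows of $N$, and let $I=\{j:y_j\ne0\}$. The set $I$ indexes the axes not contained in $L$. We have $\#I\ge m$, with equality exactly when $L$ is some $h_J$.

*1. The matrices $y_jy_j'$, $j\in I$, are linearly independent.* Let

$$\mathcal K=\Big\{c\in\mathbb R^I:\sum_{j\in I}c_jy_jy_j'=0\Big\},$$

and take $c\in\mathcal K$. For small $|t|$, form $N_t$ by multiplying row $j\in I$ of $N$ by $\sqrt{1+tc_j}$. Its columns are orthonormal. Let $L_t$ be the orthogonal complement of their span. Then

$$N_t'D_wN_t=M_w+tG_w,\qquad M_w=N'D_wN,\quad G_w=\sum_{j\in I}c_jw_jy_jy_j'.$$

Fix a small $t>0$ and let $\Lambda$ take each of the values $L_{-t},L_0,L_t$ with probability $1/3$. Ky Fan's inequality gives (4), and local minimality gives $V_\alpha(\Lambda)\ge V_\alpha(L)$. By Lemma 4(b), the matrices $M_W$ and $M_W\pm tG_W$ almost surely have the same eigenvalues, and hence the same Frobenius norm. The parallelogram law gives $G_W=0$ almost surely.

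Applying this to a basis of $\mathcal K$ shows that $\mathcal K$ is almost surely invariant under the symmetric matrix $\operatorname{diag}(W_j)_{j\in I}$. The orthogonal projection $\Gamma$ on $\mathcal K$ therefore commutes with that matrix, so $(W_i-W_j)\Gamma_{ij}=0$ almost surely. Since the scales are distinct, $\Gamma$ is diagonal. No coordinate vector belongs to $\mathcal K$, because $y_j\ne0$ for $j\in I$. Thus $\mathcal K=\{0\}$, and $\#I\le m(m+1)/2$. This proves (a).

*2. The case $\#I=m+1$ is impossible.* This proves (b), since $\#I\le p=m+1$ when $d=1$, and $\#I\le m+1$ by step 1 when $m\le2$.

Suppose that $\#I=m+1$. Then $L$ is spanned by the $d-1$ axes outside $I$ and by a unit vector $z$ whose support $I_0\subset I$ has at least two elements. For $a\in(0,\infty)^{I_0}$, obtain $L(a)$ by replacing $z$ with the vector $z(a)$ supported on $I_0$ and given by

$$z_j(a)=\operatorname{sign}(z_j)\Big(a_j\Big/\sum_{i\in I_0}a_i\Big)^{1/2}.$$

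First let $w$ have distinct entries. The equation

$$\sum_{j\in I_0}\frac{a_j}{w_j-x}=0\tag{A.5}$$

has one simple root between each two consecutive values $w_j$, $j\in I_0$. For such a root $x$, the vector $(z_j(a)/(w_j-x))_{j\in I_0}$, extended by zeros, lies in $L(a)^\perp$. It is an eigenvector, with eigenvalue $x$, of the compression of $D_w$ to that space. Thus $\lambda(L(a),w)$ consists of these $\#I_0-1$ roots and the constants $w_j$, $j\in I\setminus I_0$.

Each root is a smooth function $x(a)$. Put $r_j=1/(w_j-x)$ and $S_k=\sum_{j\in I_0}a_jr_j^k$. Implicit differentiation of (A.5) gives

$$\frac{\partial x}{\partial a_j}=-\frac{r_j}{S_2},\qquad\frac{\partial^2x}{\partial a_j^2}=\frac{2r_j^3}{S_2^2}-\frac{2S_3r_j^2}{S_2^3}.$$

Consequently,

$$\sum_{j\in I_0}a_j\frac{\partial^2x}{\partial a_j^2}=0.\tag{A.6}$$

Let $a(t)$ solve $da_j=\sqrt{a_j}\,dB_j$ with $a_j(0)=z_j^2$, where the $B_j$ are independent Brownian motions, independent of $(W,Z)$. Choose an open ball around $a(0)$ whose closure lies in $(0,\infty)^{I_0}$, and so small that $V_\alpha(L(a))\ge V_\alpha(L)$ on this closure. Let $\zeta>0$ be the smaller of $1$ and the exit time from the ball, and put $\Lambda=L(a(\zeta))$.

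By Itô's formula and (A.6), each root $x(a(t\wedge\zeta))$ is a bounded martingale. The sum of the $k$ largest entries of a vector is convex, so Jensen's inequality gives (4) when $w$ has distinct entries. By continuity, (4) holds for all $w$.

Lemma 4(b) now shows that, for almost every value $w$ of $W$, the sum of the entries of $\lambda(\Lambda,w)$ is not random. This sum equals

$$\sum_{j\in I}w_j-\bar w(a(\zeta)),\qquad\bar w(a)=\frac{\sum_{j\in I_0}a_jw_j}{\sum_{j\in I_0}a_j}.$$

The process $\bar w(a(t\wedge\zeta))$ is a bounded martingale when $w$ has distinct entries, and hence for all $w$ by linearity. Its terminal variance is

$$E\int_0^\zeta\frac{\sum_{j\in I_0}a_j(t)\,\big(w_j-\bar w(a(t))\big)^2}{\big(\sum_{j\in I_0}a_j(t)\big)^2}\,dt.$$

This is positive unless all $w_j$ with $j\in I_0$ are equal. So the $W_j$ with $j\in I_0$ are almost surely equal, which contradicts the distinctness of the scales. □

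**Proof of Theorem 5:** We first record a version of the continuity argument of Croux et al. (2017) that does not need uniqueness. Let $P_n\to P$ weakly and let $h_n$ be optimal for $P_n$. By Lemma 1(c), $V_\alpha(h_n';P_n)\to V_\alpha(h';P)$ whenever $h_n'\to h'$. Comparison with a fixed subspace shows that $V_\alpha(h_n;P_n)$ is bounded. If $\rho(0,h_n)\to\infty$ along a subsequence, tightness would give $V_\alpha(h_n;P_n)\to\infty$ along it. Hence $(h_n)$ is relatively compact. Passing to the limit in $V_\alpha(h_n;P_n)\le V_\alpha(h';P_n)$ shows that each of its limit points is optimal for $P$.

The law of $Y$ is invariant under sign changes of the coordinates, so $C(Y)$ is diagonal. The matrix $G=C(X)^{-1/2}AC(Y)^{1/2}$ is orthogonal. Hence $\tilde X=C(X)^{-1/2}X$ is a scale mixture whose axes are the columns of $G$. Its scales $W_j/C(Y)_{jj}$ are distinct by assumption.

Work on the event of probability one on which $C_n\to C(X)$ and the empirical measures converge weakly. Take a subsequence along which $O_n\to O$. The empirical laws of $O_n'C_n^{-1/2}X_i$, $i\le n$, then converge weakly to the law of $\xi=O'\tilde X$.

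We show by induction that the columns of $O$ are axes of $\tilde X$, up to sign. Suppose this holds for the first $k-1$ columns, where $k<p$. Then $(\xi_k,\dots,\xi_p)$ represents the projection of $\tilde X$ on the span of the remaining axes. By the first paragraph of the proof of Lemma 2, it is a scale mixture, and its scales are distinct. By construction, each of the approximating empirical marginals has an optimal line parallel to its first coordinate axis. The same is therefore true of the limit. By Theorem 2, the $k$th column of $O$ is an axis of $\tilde X$, up to sign. The last column is then an axis as well.

Thus $O'G$ is a signed permutation matrix. The limit of $O_n'C_n^{-1/2}A$ along the subsequence is $O'G\,C(Y)^{-1/2}$, which has the stated form. □

**Proof of Theorem 6:** The function $t^+$ is continuous and strictly increasing, and $t^\circ$ is continuous and strictly decreasing. Uniqueness gives $t^+(0)<t^\circ(0)$, so $\varepsilon^*>0$.

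*1. The case $\varepsilon<\varepsilon^*$.* For any $h$, let $F$ and $F_\varepsilon$ be the distribution functions of the squared distance to $h$ under $P$ and under $P_\varepsilon=(1-\varepsilon)P+\varepsilon Q$. Then $(1-\varepsilon)F\le F_\varepsilon\le(1-\varepsilon)F+\varepsilon$. By Lemma 1(a),

$$T_{u_-}(\rho^2(X,h))\le\frac{1-\alpha}{1-\varepsilon}\,V_\alpha(h;P_\varepsilon)\le T_{u_+}(\rho^2(X,h)).$$

Let $h$ be optimal for $P_\varepsilon$. Comparing it with $h_{J^*}$ and applying Theorem 1 at trimming level $1-u_-$, we get

$$\pi_{J^*}(h)\,t^-+\big(1-\pi_{J^*}(h)\big)\,t^\circ\le T_{u_-}(\rho^2(X,h))\le t^+.$$

Since $t^-\le t^+<t^\circ$, it follows that

$$\sin^2\theta(h,h_{J^*})\le1-\pi_{J^*}(h)\le\frac{t^+-t^-}{t^\circ-t^-}<1.$$

*2. The case $\varepsilon>\varepsilon^*$.* The contamination neighborhoods increase with $\varepsilon$, so we may take $\varepsilon$ as close to $\varepsilon^*$ as we wish. For $J\ne J^*$ and $R>0$, let $Q_R$ be the law of

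$$R\sum_{j\in J}Z_jv_j+R^{-1}\sum_{j\notin J}Z_jv_j.$$

Then $P_R=(1-\varepsilon)P+\varepsilon Q_R$ is again a scale mixture, with the same center and axes. As $R\to\infty$, the distance to $h_J$ under $Q_R$ tends to zero in probability, and the distance to $h_{J^*}$ tends to infinity.

Suppose that $\varepsilon^*<\varepsilon_0$. Take $\varepsilon\in(\varepsilon^*,\varepsilon_0)$ and let $J$ attain $t^\circ(\varepsilon)$. By Lemma 1(c),

$$V_\alpha(h_J;P_R)\to\frac{1-\varepsilon}{1-\alpha}\,t^\circ(\varepsilon),\qquad V_\alpha(h_{J^*};P_R)\to\frac{1-\varepsilon}{1-\alpha}\,t^+(\varepsilon),$$

and the first limit is strictly smaller.

Suppose instead that $\varepsilon^*=\varepsilon_0$. If $\varepsilon_0=1-\alpha$, then $t^\circ(\varepsilon)\to0$ as $\varepsilon\uparrow\varepsilon_0$, which would give $\varepsilon^*<\varepsilon_0$. So $\varepsilon^*=\alpha$. For $\varepsilon>\alpha$ and any $J\ne J^*$, we have $V_\alpha(h_{J^*};P_R)\to\infty$, while $V_\alpha(h_J;P_R)$ remains bounded.

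In both cases $h_{J^*}$ is not optimal for $P_R$ when $R$ is large. Theorem 1, applied to $P_R$, shows that every optimal $h$ has $\pi_{J^*}(h)=0$. This means that $\theta(h,h_{J^*})=\pi/2$. □

**Proof of Corollary 3:** By Theorem 3, $J^*=\{1,\dots,d\}$. Put $Y_c=cZ_1^2+Z_2^2+\dots+Z_m^2$, with $Z$ standard normal. Then $t_{J^*}(u)=T_u(Y_1)$ and $\min_{J\ne J^*}t_J(u)=T_u(Y_\kappa)$. If $\tau_c$ is the minimizer in Lemma 1(b) for $Y_c$, then

$$(\kappa-1)E[\tau_\kappa Z_1^2]\le T_u(Y_\kappa)-T_u(Y_1)\le(\kappa-1)E[\tau_1Z_1^2].$$

The maximum $\eta_m$ of the $\chi^2_{m-1}$ density tends to zero, and $|E[\tau_c\mid Z_1]-u|\le c\,\eta_m(Z_1^2+1)$. Thus $E[\tau_cZ_1^2]-u\to0$ uniformly in $u$.

Take $\varepsilon=\gamma/m$ with $\gamma>0$ fixed. Then $t^\circ-t^-\to(1-\alpha)(\kappa-1)$. Also $u_+-u_-=\varepsilon/(1-\varepsilon)$, and the quantiles of $Y_1/m$ tend to one uniformly near $1-\alpha$. Hence $t^+-t^-\to\gamma$. So $t^+<t^\circ$ eventually holds if $\gamma<(1-\alpha)(\kappa-1)$, and eventually fails if $\gamma>(1-\alpha)(\kappa-1)$. The result follows from the monotonicity of $t^+$ and $t^\circ$. □

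## References

[1] Anderson, J., Goyal, N., Nandi, A. and Rademacher, L. (2015), "Heavy-tailed independent component analysis", *Proc. 56th IEEE FOCS*, 290-309.

[2] Anderson, T.W. (1955), "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities", *Proc. Amer. Math. Soc.*, 6, 170-176.

[3] Andrews, D.F. and Mallows, C.L. (1974), "Scale mixtures of normal distributions", *J. R. Statist. Soc. B*, 36, 99-102.

[4] Boente, G., Salibián-Barrera, M. and Tyler, D.E. (2014), "A characterization of elliptical distributions and some optimality properties of principal components for functional data", *J. Multivariate Anal.*, 131, 254-264.

[5] Chen, A. and Bickel, P.J. (2005), "Consistent independent component analysis and prewhitening", *IEEE Trans. Signal Process.*, 53, 3625-3632.

[6] Croux, C., García-Escudero, L.A., Gordaliza, A., Ruwet, C. and San Martín, R. (2017), "Robust principal component analysis based on trimming around affine subspaces", *Statist. Sinica*, 27, 1437-1459.

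[7] Delfosse, N. and Loubaton, P. (1995), "Adaptive blind separation of independent sources: a deflation approach", *Signal Process.*, 45, 59-83.

[8] Dudley, R.M., Sidenko, S. and Wang, Z. (2009), "Differentiability of t-functionals of location and scatter", *Ann. Statist.*, 37, 939-960.

[9] Eskenazis, A. (2021), "On extremal sections of subspaces of $L_p$", *Discrete Comput. Geom.*, 65, 489-509.

[10] Eskenazis, A., Nayar, P. and Tkocz, T. (2018), "Gaussian mixtures: entropy and geometric inequalities", *Ann. Probab.*, 46, 2908-2945.

[11] Gordaliza, A. (1991), "Best approximations to random variables based on trimming procedures", *J. Approx. Theory*, 64, 162-180.

[12] Han, S., Kim, K. and Jung, S. (2025), "Subspace recovery in winsorized PCA: insights into accuracy and robustness", arXiv:2502.16391.

[13] Hough, J.B., Krishnapur, M., Peres, Y. and Virág, B. (2006), "Determinantal processes and independence", *Probab. Surv.*, 3, 206-229.

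[14] Kawanabe, M. and Müller, K.-R. (2005), "Estimating functions for blind separation when sources have variance dependencies", *J. Mach. Learn. Res.*, 6, 453-482.

[15] Maronna, R. (2005), "Principal components and orthogonal regression based on robust scales", *Technometrics*, 47, 264-273.

[16] Marshall, A.W., Olkin, I. and Arnold, B.C. (2011), *Inequalities: Theory of Majorization and Its Applications* (2nd Ed.), New York: Springer.

[17] Martin, R.D., Yohai, V.J. and Zamar, R.H. (1989), "Min-max bias robust regression", *Ann. Statist.*, 17, 1608-1630.

[18] Martín-Clemente, R. and Zarzoso, V. (2017), "On the link between L1-PCA and ICA", *IEEE Trans. Pattern Anal. Mach. Intell.*, 39, 515-528.

[19] Meyer, M. and Pajor, A. (1988), "Sections of the unit ball of $\ell_p^n$", *J. Funct. Anal.*, 80, 109-123.

[20] Oja, H., Sirkiä, S. and Eriksson, J. (2006), "Scatter matrices and independent component analysis", *Austrian J. Statist.*, 35, 175-189.

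[21] Palmer, J.A. and Makeig, S. (2012), "Contrast functions for independent subspace analysis", in *Latent Variable Analysis and Signal Separation*, Lecture Notes in Computer Science 7191, Berlin: Springer.

[22] Rousseeuw, P.J. (1984), "Least median of squares regression", *J. Amer. Statist. Assoc.*, 79, 871-880.

[23] Sayde, M., Khater, C., Fahs, J. and Abou-Faycal, I. (2026), "Heavy-tailed principal component analysis", arXiv:2603.11308.
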